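\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\renewcommand{\thethm}{\arabic{section}.\arabic{thm}}
\renewcommand{\thelem}{\arabic{section}.\arabic{lem}}
\renewcommand{\theprop}{\arabic{section}.\arabic{prop}}
\renewcommand{\thedefn}{\arabic{section}.\arabic{defn}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limits of noise-induced synchronization in full space: weighted Hegselmann-Krause dynamics can keep about $\sqrt{2n}$ clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Hegselmann-Krause (HK) model on the real line is synchronized almost surely by any non-degenerate i.i.d.\ noise whose amplitude does not exceed the confidence threshold. That model gives all neighbors the same weight. We let the weight be a Lipschitz function of distance and show that, for four or more agents, the theorem survives for all small noises only if this function is constant near zero. For every other weight function there is an arbitrarily small zero-mean noise under which, for every $n$, a system of $n$ initially isolated agents ends with positive probability in $\lfloor(\sqrt{8n+17}-3)/2\rfloor$ clusters that move apart at linear speed. The same happens for every asymmetric noise of amplitude below the threshold, with suitable weights arbitrarily close to constant. Under an explicit smallness condition, which these examples satisfy, no larger number of clusters can survive, and symmetric noise always synchronizes the system. The cause is that noise propels a cluster at a speed that depends on its size.
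\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} models of collective behavior let each agent average the states of those nearby and then add a random perturbation \cite{Vicsek}. One of the simplest averaging rules is that of Hegselmann and Krause (HK) \cite{HK}. Without noise it may freeze into many separate clusters, and small noise can remove this fragmentation. Since the HK rule is an idealization, it matters whether the effect persists for nearby rules.

Su, Chen and Hong \cite{SCH} proved noise-induced synchronization for states confined to a bounded interval. Heterogeneous thresholds and restricted communication graphs were later treated in that setting \cite{CSDH,SCYW}. Su, Guo, Chen and Chen \cite{SGCC} removed the confinement. They showed that on the whole line, non-degenerate independent and identically distributed (i.i.d.) noise almost surely (a.s.) produces quasi-synchronization exactly when its amplitude is at most the confidence threshold. The shape of the noise plays no role in their theorem. More recently, Su, Jiang, Yu and Chen \cite{SJYC} showed that the conclusion can fail in dimension three and higher, where random walks are transient.

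These works all use the plain average over the neighbors. A standard refinement lets the influence of a neighbor vary with its distance \cite{MT}. On a bounded interval this does not prevent synchronization by small noise (see Section~\ref{sec:ex}). To our knowledge, the corresponding question in full space has not been settled.

In this paper we show that the theorem of \cite{SGCC} extends to no Lipschitz weight function except those that are constant near zero. An isolated cluster of $k$ agents has a deterministic asymptotic speed $v_k$. With equal weights, $v_k$ is the mean of the noise for every $k$. With unequal weights and skewed noise, it can depend on $k$. For example, a cluster that discounts its outlying members responds too weakly to rare large perturbations, while a lone agent responds in full. Under a smallness condition that keeps clusters intact, we prove that the possible final configurations are exactly the sequences of clusters whose speeds increase strictly from left to right. This leaves room for at most about $\sqrt{2n}$ clusters among $n$ agents. We then attain the exact bound, for all $n$ at once, in two ways: by choosing the noise for any given weights that are not constant near zero, and by choosing the weights for any given asymmetric noise of amplitude below the threshold.

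Several ingredients come from earlier work. Normalized averaging is well known not to conserve the mean \cite{MT}, and transport by unbiased asymmetric noise is familiar from Brownian motors \cite{Reimann}. Drifting opinion clusters have been studied for interactions with a built-in directional bias \cite{CBWS,KS}, whereas our interaction is invariant under reflection. The noise protocol in Lemma~\ref{lem:steer}, and its use at a stopping time, are adapted from \cite{SCH,SGCC}. We also use backward iteration of random contractions \cite{DF}, the martingale decomposition of \cite{GL}, and the device of complex probabilities used by Peres \cite{Peres} for Lyapunov exponents.

Section~\ref{sec:model} introduces the model, Section~\ref{sec:main} states and proves the results, Section~\ref{sec:ex} works out explicit examples, and Section~\ref{sec:concl} concludes.

\section{Model and definitions}\label{sec:model}

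Let $\V=\{1,\dots,n\}$ be the agents, $x_i(t)\in\R$ their states and $\epsilon>0$ the confidence threshold. Agents $i$ and $j$ are \emph{neighbors} at time $t$ if $|x_i(t)-x_j(t)|\le\epsilon$. We write $\mathcal N_i(t)$ for the set of neighbors of $i$, including $i$ itself. A \emph{weight function} is a Lipschitz function $w:[0,\epsilon]\to[0,\infty)$ with $w(0)=1$. The dynamics is
\begin{equation}\label{model}
x_i(t+1)=\frac{\sum_{j\in\mathcal N_i(t)}w(|x_j(t)-x_i(t)|)\,x_j(t)}{\sum_{j\in\mathcal N_i(t)}w(|x_j(t)-x_i(t)|)}+\xi_i(t+1).
\end{equation}
The noises $\xi_i(t)$ are i.i.d.\ with a non-degenerate, compactly supported law $\mu$ of mean $m$. The smallest and largest points of the support are $\delta_1$ and $\delta_2$, and $A=\delta_2-\delta_1$ is the \emph{amplitude}. We call $\mu$ \emph{symmetric} if it is invariant under reflection about $m$. The model of \cite{SGCC} is the case $w\equiv1$.

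The following condition ensures that the noise cannot tear a tight group apart.

\begin{defn}\label{def:adm}
The pair $(w,\mu)$ is \emph{admissible} if there are $\rho\in(0,\epsilon]$ and a Lipschitz constant $\Lambda\ge 0$ for $w$ on $[0,\rho]$ such that
\begin{equation}\label{adm}
\lambda:=\Lambda\rho\le\tfrac1{10},\qquad A\le(1-3\lambda)\rho .
\end{equation}
\end{defn}

For $w\equiv1$ this is exactly the condition $A\le\epsilon$ of \cite{SGCC}. For a given $w$, it holds whenever $A$ is small enough (take $\rho=2A$). For a given $\mu$ with $A<\epsilon$, it holds whenever the Lipschitz constant of $w$ is small enough (take $\rho=\epsilon$). We fix one choice of $\rho$ and $\Lambda$ for each admissible pair.

\begin{defn}
A \emph{cluster} is a nonempty set of agents whose states have diameter at most $\rho$. The system \emph{settles} if there is a partition $\V_1,\dots,\V_K$ of $\V$ such that, at all sufficiently large times, each $\V_j$ is a cluster and no agents in different parts are neighbors. The parts are then called the \emph{final clusters}, and $K$ denotes their number.
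\end{defn}

As in \cite{SCH,SGCC}, the system reaches \emph{quasi-synchronization in finite time} if all agents are neighbors at all sufficiently large times. For a system that settles, this means $K=1$. Put
\[
\kappa(n)=\Big\lfloor\frac{\sqrt{8n+17}-3}{2}\Big\rfloor .
\]
Thus $\kappa(n)=1$ for $n\le3$, $\kappa(n)\ge2$ for $n\ge4$, and $\kappa(n)=\sqrt{2n}+O(1)$.

\begin{defn}
An admissible pair is \emph{maximally fragmenting} if, for every $n$, the probability of settling with $K=\kappa(n)$ is positive from every initial state in which no two distinct agents are neighbors, and is arbitrarily close to one from suitable initial states.
\end{defn}

\section{Main Results}\label{sec:main}

\begin{thm}[Sharp bound on the number of surviving clusters]\label{thm}
\leavevmode
\begin{enumerate}
\item[(i)] Let $(w,\mu)$ be admissible. From every initial state, the system (\ref{model}) a.s.\ settles with $K\le\kappa(n)$. If $w=1$ on $[0,\rho]$, or if $\mu$ is symmetric, then $K=1$ a.s.
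\item[(ii)] Let $w$ be a weight function that is not constant on any interval $[0,r]$, $r>0$. There are zero-mean two-point laws $\nu$ of arbitrarily small amplitude such that $(w,\nu)$ is maximally fragmenting. Moreover, every $\mu$ with $(w,\mu)$ admissible is a limit in total variation of laws $\mu'$, with the same mean and amplitude, such that $(w,\mu')$ is maximally fragmenting.
\item[(iii)] Let $\mu$ be a law that is not symmetric, with $A<\epsilon$. There are an integer $q\ge1$ and $\eta_0>0$ such that, with $w_\eta(r)=1-\eta r^{2q}$, the pair $(w_\eta,\mu)$ is maximally fragmenting for all but countably many $\eta\in(0,\eta_0)$.
\end{enumerate}
\end{thm}

For each $n\ge4$, this gives two characterizations of a.s.\ quasi-synchronization from every initial state. A weight function has this property for all sufficiently small noises if and only if it is constant near zero. A noise law with $A<\epsilon$ has it for all admissible weight functions if and only if it is symmetric.

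Conclusion (i) follows from a complete description of the final configurations.

\begin{prop}[Final configurations]\label{prop:final}
Let $(w,\mu)$ be admissible. There are numbers $v_1,v_2,\dots$, depending only on $(w,\mu)$, with the following properties.
\begin{enumerate}
\item[(a)] $v_1=v_2=m$. If $w=1$ on $[0,\rho]$ or $\mu$ is symmetric, then $v_k=m$ for all $k$.
\item[(b)] From every initial state the system a.s.\ settles. The sizes $k_1,\dots,k_K$ of the final clusters, read from left to right, a.s.\ satisfy
\begin{equation}\label{order}
v_{k_1}<v_{k_2}<\dots<v_{k_K},
\end{equation}
and $x_i(t)/t\to v_{k_j}$ for every agent $i$ of the $j$th cluster.
\item[(c)] Let $k_1,\dots,k_K$ be positive integers with sum $n$ that satisfy (\ref{order}). Suppose the initial state consists of clusters of these sizes, whose means increase in this order by steps of at least $g>\epsilon+6\rho$. Then the probability that agents of different clusters ever become neighbors is at most
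\begin{equation}\label{escape}
\sum_{j=1}^{K-1}\exp\Big(-\frac{(v_{k_{j+1}}-v_{k_j})(g-\epsilon-6\rho)}{A^2}\Big).
\end{equation}
\item[(d)] Each sequence as in (c) is the sequence of final sizes with positive probability, from every initial state in which no two distinct agents are neighbors.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm} (i)]
By (a) and (\ref{order}), the final sizes are distinct and do not include both $1$ and $2$. Hence
\begin{equation}\label{count}
n\ge1+\sum_{j=2}^{K}(j+1)=\frac{K^2+3K-2}{2},
\end{equation}
which is equivalent to $K\le\kappa(n)$. If all the $v_k$ coincide, (\ref{order}) forces $K=1$.
\end{proof}

The proof of Proposition~\ref{prop:final} uses several lemmas. The first collects standard facts.

\begin{lem}[\cite{Durrett,Hoeffding}]\label{lem:std}
A martingale $Z(t)$ with uniformly bounded increments satisfies $Z(t)/t\to0$ a.s. It a.s.\ either converges to a finite limit or is unbounded both above and below. A zero-mean random variable $Y$ with values in an interval of length $\ell$ satisfies $Ee^{\theta Y}\le e^{\theta^2\ell^2/8}$ for all real $\theta$.
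\end{lem}

We next study a cluster of $k$ agents that evolves \emph{freely}, that is, with no other agents present. For $x\in\R^k$, let $\bar x$ be the mean of the coordinates, $\|x\|=\max_i|x_i|$ and $d(x)=\max_{i,j}|x_i-x_j|$. Let $\one=(1,\dots,1)$, $S_k=\{x:d(x)\le\rho\}$ and $\psi(z)=w(|z|)-1$. For $x\in S_k$ define
\[
F_i(x)=\frac{\sum_j(1+\psi(x_i-x_j))\,x_j}{\sum_j(1+\psi(x_i-x_j))},\qquad
G(x)=F(x)-\bar x\one,\qquad b(x)=\frac1k\sum_iG_i(x).
\]
So $b(x)$ is the displacement of the mean caused by one averaging step. Both $G$ and $b$ are unchanged when a multiple of $\one$ is added to $x$.

\begin{lem}\label{lem:contract}
Assume (\ref{adm}). For $x,x'\in S_k$,
\begin{equation}\label{G}
\|G(x)\|\le\tfrac{10}9\lambda\rho,\qquad \|G(x)-G(x')\|\le\tfrac52\lambda\,d(x-x').
\end{equation}
Consequently $F(x)+\zeta\in S_k$ whenever $d(\zeta)\le(1-3\lambda)\rho$, and
\begin{equation}\label{contract}
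d(F(x)-F(x'))\le\tfrac12d(x-x'),\qquad |b(x)-b(x')|\le\tfrac14d(x-x').
\end{equation}
\end{lem}

\begin{proof}
Since $\sum_j(x_j-\bar x)=0$, we have $G_i=N_i/D_i$, where
\[
N_i(x)=\frac1k\sum_j\psi(x_i-x_j)(x_j-\bar x),\qquad D_i(x)=1+\frac1k\sum_j\psi(x_i-x_j).
\]
The function $\psi$ vanishes at $0$ and is $\Lambda$-Lipschitz on $\{|z|\le\rho\}$. Thus $|N_i|\le\lambda\rho$ and $|D_i-1|\le\lambda$, which gives the first bound in (\ref{G}). With $s=d(x-x')$, we also have $|N_i(x)-N_i(x')|\le\Lambda s\rho+\lambda s=2\lambda s$ and $|D_i(x)-D_i(x')|\le\Lambda s$. Therefore
\[
|G_i(x)-G_i(x')|\le\frac{2\lambda s}{1-\lambda}+\frac{\lambda^2s}{(1-\lambda)^2}\le\tfrac52\lambda s .
\]
The remaining claims follow from $d(F(x))\le2\|G(x)\|\le3\lambda\rho$, from $d(F(x)-F(x'))\le2\|G(x)-G(x')\|$, and from $\lambda\le\frac1{10}$.
\end{proof}

A free cluster therefore remains a cluster. It is the Markov chain $X(t+1)=F(X(t))+\xi(t+1)$ on $S_k$. We write $E_x$ for expectation when $X(0)=x$.

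\begin{lem}[Speed of a cluster]\label{lem:speed}
Assume (\ref{adm}). The limit $\beta_k=\lim_{t\to\infty}E_xb(X(t))$ exists and does not depend on $x\in S_k$. Put $v_k=m+\beta_k$. There is a martingale $M(t)$ with $M(0)=0$, each of whose increments lies in an interval of length $2A$ determined by the past, such that
\begin{equation}\label{decomp}
|X_i(t)-\bar X(0)-v_kt-M(t)|\le3\rho\qquad\text{for all }i,t.
\end{equation}
Moreover, if $\xi,\xi'$ are independent with law $\mu$, then
\begin{equation}\label{first}
|\beta_k-c_kJ|\le7\lambda^2\rho,\qquad\text{where}\quad c_k=\frac{(k-1)(k-2)}{k^2},\quad J=E[\psi(\xi-\xi')(\xi-m)].
\end{equation}
\end{lem}

\begin{proof}
Drive two copies of the chain by the same noise. By (\ref{contract}),
\[
|E_xb(X(t))-E_{x'}b(X(t))|\le2^{-t-2}d(x-x')\le2^{-t-1}\rho .
\]
By the Markov property, $E_xb(X(t+s))$ is an average of values $E_{x'}b(X(t))$. So the limit $\beta_k$ exists, is independent of $x$, and satisfies $|E_xb(X(t))-\beta_k|\le2^{-t-1}\rho$.

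Define $U(x)=\sum_{t\ge0}(E_xb(X(t))-\beta_k)$. Then
\[
|U|\le\rho,\qquad |U(x)-U(x')|\le\tfrac12d(x-x'),\qquad E_xU(X(1))=U(x)-b(x)+\beta_k .
\]
Since $E_x\bar X(1)=\bar x+b(x)+m$, the process
\[
M(t)=\bar X(t)-\bar X(0)+U(X(t))-U(X(0))-v_kt
\]
is a martingale, and (\ref{decomp}) holds. Given the past, its next increment is a constant plus $\bar\zeta+U(F(X(t))+\zeta)$, with $\zeta=\xi(t+1)\in[\delta_1,\delta_2]^k$. Each of these two terms varies by at most $A$ as $\zeta$ varies.

For (\ref{first}), keep $\zeta=\xi(t+1)$, which lies in $S_k$. We have $d(X(t+1)-\zeta)=d(G(X(t)))\le\frac{20}9\lambda\rho$, so (\ref{G}) gives $|b(X(t+1))-b(\zeta)|\le\frac{50}9\lambda^2\rho$. Replacing each $D_i(\zeta)$ by $1$ changes $b(\zeta)$ by at most $\frac{10}9\lambda^2\rho$. Finally, for $i\ne j$, the expectation $E[\psi(\zeta_i-\zeta_j)(\zeta_l-m)]$ equals $J$ if $l\in\{i,j\}$ and $0$ otherwise. Hence
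\[
E\,\frac1k\sum_iN_i(\zeta)=\frac{k(k-1)}{k^2}\Big(J-\frac{2J}k\Big)=c_kJ .
\]
Letting $t\to\infty$ proves (\ref{first}).
\end{proof}

Since $\beta_k$ can be computed from $X(0)=0$, it does not depend on the choice of $\rho$. It is also unchanged when $\mu$ is translated.

\begin{lem}\label{lem:two}
Assume (\ref{adm}). Let $X$ and $X'$ be independent free clusters of sizes $k$ and $l$. Put $\gamma=v_l-v_k$, $g=\bar X'(0)-\bar X(0)$ and $\Gamma(t)=\min_jX'_j(t)-\max_iX_i(t)$. Let $\mathcal E$ be the event that $\Gamma(t)>\epsilon$ for all $t\ge0$. If $\gamma\le0$, then $P(\mathcal E)=0$. If $\gamma>0$ and $g>\epsilon+6\rho$, then $1-P(\mathcal E)\le\exp(-\gamma(g-\epsilon-6\rho)/A^2)$.
\end{lem}

\begin{proof}
Let $Z=M'-M$ be the difference of the two martingales from Lemma~\ref{lem:speed}. Then
\begin{equation}\label{gap}
|\Gamma(t)-g-\gamma t-Z(t)|\le6\rho .
\end{equation}
Suppose $\gamma\le0$. On $\mathcal E$ the martingale $Z$ is bounded below, so it converges a.s.\ by Lemma~\ref{lem:std}. Hence $\Gamma$ is a.s.\ bounded on $\mathcal E$. However, $\Gamma$ increases by at least $A/2$ in any step in which all noises of $X'$ are at least $\delta_2-A/4$ and all noises of $X$ are at most $\delta_1+A/4$. Arbitrarily long runs of such steps occur a.s. Thus $P(\mathcal E)=0$.

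Suppose $\gamma>0$ and put $\theta=\gamma/A^2$. By Lemma~\ref{lem:std} and independence, the conditional expectation of $e^{-\theta(Z(t+1)-Z(t))}$ given the past is at most $e^{\theta^2A^2}=e^{\theta\gamma}$. So $e^{-\theta(\gamma t+Z(t))}$ is a positive supermartingale starting at $1$. Outside $\mathcal E$ it reaches $e^{\theta(g-\epsilon-6\rho)}$, by (\ref{gap}). The maximal inequality gives the claim.
\end{proof}

\begin{lem}\label{lem:steer}
Suppose $\delta_2=-\delta_1=A/2$, and let $p_0=\min\{\mu([A/4,A/2]),\mu([-A/2,-A/4])\}>0$. Suppose that at time $0$ the agents are partitioned into blocks of diameter at most $D$, whose convex hulls are more than $\epsilon+A$ apart. Put $L=\lceil2D/A\rceil$. With probability at least $p_0^{nL}$, every block lies at time $L$ within distance $A/2$ of the midpoint of its initial hull.
\end{lem}

\begin{proof}
Consider a block with initial midpoint $c$, and let $R(t)$ be the largest distance of its agents from $c$. At each step, require the noise of each of its agents to lie in $[A/4,A/2]$ if that agent's weighted average is at most $c$, and in $[-A/2,-A/4]$ otherwise. Given the past, this holds for all blocks with probability at least $p_0^n$.

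While the blocks do not interact, each weighted average lies in the hull of its own block. So the requirement gives $R(t+1)\le\max\{R(t)-A/4,A/2\}$. In particular $R(t)\le R(0)+A/2$, and by induction the blocks stay more than $\epsilon$ apart. Since $R(0)\le D/2$, we obtain $R(L)\le A/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:final}]
Take $v_k$ from Lemma~\ref{lem:speed}. Adding a constant to the noise translates all agents equally and adds that constant to $m$ and to every $v_k$. So we may assume $\delta_2=-\delta_1$.

(a) The function $b$ vanishes identically if $k\le2$ or if $w=1$ on $[0,\rho]$. If $\mu$ is symmetric, then $m=0$. Since $F$ is odd, the chain started at $0$ then has the same law as its negative. Since $b$ is odd, $\beta_k=0$.

(b) Let $\mathcal C_j$ be the set of states in which $\V$ can be partitioned into at most $j$ clusters, with no separation required. Let $\pi_j$ be the infimum, over initial states in $\mathcal C_j$, of the probability of settling. Lemma~\ref{lem:contract} gives $\pi_1=1$.

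For $j\ge2$, start in $\mathcal C_j$ and fix such a partition. Let $\tau$ be the first time at which agents in different parts are neighbors. Up to and including time $\tau$, every part is a cluster. If $\tau=\infty$, the system settles. If $\tau<\infty$, cut the configuration at time $\tau$ at every gap longer than $\epsilon+A$. The resulting blocks have diameter at most $D=n(\epsilon+A)$. Each part lies in one block and two parts share a block, so there are at most $j-1$ blocks. Because $A\le\rho$, Lemma~\ref{lem:steer} and the strong Markov property give $\pi_j\ge p_0^{nL}\pi_{j-1}$.

Thus $\pi_n>0$, and $\mathcal C_n=\R^n$. The conditional probability of settling, given the history up to time $t$, is therefore always at least $\pi_n$. By L\'evy's zero-one law it converges a.s.\ to the indicator of that event. So the system settles a.s.

Now fix a deterministic time $T$ and a partition, and consider the event that the system is settled with this partition from time $T$ on. On this event the clusters agree with their free evolutions from time $T$, and their hulls are always more than $\epsilon$ apart. A gap between hulls decreases by at most $A\le\epsilon$ per step, so their order never changes. By the Markov property and Lemma~\ref{lem:two}, (\ref{order}) holds a.s.\ on this event. The limits of $x_i(t)/t$ follow from (\ref{decomp}) and Lemma~\ref{lem:std}. There are countably many choices of $T$ and the partition, which proves (b).

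(c) Let the clusters evolve freely, with the same noises as in (\ref{model}). If the event of Lemma~\ref{lem:two} holds for each consecutive pair, the free evolution coincides with (\ref{model}) for all time. A union bound gives (\ref{escape}).

(d) Let all initial gaps be at least $\epsilon+\sigma$, where $\sigma>0$. Divide the agents, from left to right, into blocks of sizes $k_1,\dots,k_K$. Fix an integer $T\ge3$ and put $a=\min\{A/4,\sigma/(2KT)\}$. Treat the $K-1$ gaps between blocks in turn. For each, require during $T$ steps that all agents on its left receive noise within $a$ of $\delta_1$, and all agents on its right receive noise within $a$ of $\delta_2$. This has positive probability.

In each such step the chosen gap grows by at least $A/2$, and every other gap between consecutive agents changes by at most $a$. Hence no two agents become neighbors, and at the end the blocks are at least $\epsilon+TA/2$ apart. By Lemma~\ref{lem:steer}, with positive probability they then become clusters whose means are at least $\epsilon+TA/2-A$ apart. For large $T$, the bound (\ref{escape}) is less than $1$.
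\end{proof}

We turn to the lower bounds. The task is to make all of $v_2,v_3,\dots$ different for a single pair $(w,\mu)$. Estimate (\ref{first}) alone does not achieve this, because $c_{k+1}-c_k\to0$ while the error bound stays fixed. We use analytic dependence on a parameter.

\begin{prop}[Distinct speeds for given weights]\label{prop:w}
Let $w$ be a weight function that is not constant on any interval $[0,r]$, $r>0$.
\begin{enumerate}
\item[(a)] There are zero-mean two-point laws $\nu$ of arbitrarily small amplitude such that $(w,\nu)$ is admissible and its speeds $v_2,v_3,\dots$ are pairwise distinct.
\item[(b)] If $(w,\mu)$ is admissible, there is a two-point law $\nu$ on $[\delta_1,\delta_2]$ with mean $m$ such that the speeds $v_2,v_3,\dots$ of $(w,(1-p)\mu+p\nu)$ are pairwise distinct for all but countably many $p\in[0,1]$.
\end{enumerate}
\end{prop}

\begin{proof}
Fix $\rho$ and $\Lambda$ with $\lambda\le\frac1{10}$. In (b), use those of $(w,\mu)$.

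\emph{Step 1: analyticity along mixtures.} Let $\mu_0,\mu_1$ be probability measures, possibly degenerate, on an interval $I$ of length at most $(1-3\lambda)\rho$. Put $\mu_p=(1-p)\mu_0+p\mu_1$. For $\zeta^1,\zeta^2,\ldots\in I^k$, write $\Phi_\zeta(x)=F(x)+\zeta$ and
\[
B_t=b\big(\Phi_{\zeta^1}\circ\dots\circ\Phi_{\zeta^t}(0)\big).
\]
Applying (\ref{contract}) to the starting points $0$ and $\zeta^{t+1}$ gives
\begin{equation}\label{B}
|B_{t+1}-B_t|\le2^{-t}\rho .
\end{equation}
The integral $Q_t(p)=\int B_t\,d\mu_p^{\otimes kt}$ is a polynomial in $p$. For $p\in[0,1]$ it equals $E_0b(X(t))$ under the noise law $\mu_p$. For complex $p$, the measure $\mu_p$ has total mass $1$ and total variation at most $|1-p|+|p|$. Hence
\[
|Q_{t+1}(p)-Q_t(p)|\le2^{-t}\rho\,(|1-p|+|p|)^{k(t+1)} .
\]
So $Q_t$ converges locally uniformly on the open ellipse $\{|1-p|+|p|<2^{1/k}\}$, which contains $[0,1]$. The limit $\beta_k(p)$ is holomorphic there, and $\beta_k'(0)=\lim_tQ_t'(0)$.

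\emph{Step 2: the response to one perturbation.} Let $\mu_0$ and $\mu_1$ be the point masses at $0$ and $r$, where $0<r\le(1-3\lambda)\rho$ and $\psi(r)\ne0$. By assumption, such $r$ can be arbitrarily small. We have $B_t=0$ when all noises vanish. So $Q_t'(0)$ is the sum of $B_t$ over the $kt$ ways of making exactly one noise equal to $r$. With $e_1=(1,0,\dots,0)$, this gives
\[
\beta_k'(0)=\sum_{t\ge0}k\,b(F^t(re_1)).
\]
Let $k\ge2$. For $x=ze_1$ and $\varphi=w(|z|)$, we have $F_1(x)=z/(1+(k-1)\varphi)$ and $F_j(x)=\varphi z/(k-1+\varphi)$ for $j\ge2$. The product of these two denominators is $k^2\varphi+(k-1)(\varphi-1)^2$. Setting $u=1/k$, we obtain
\[
k\,b(ze_1)=f_0(u,z),\qquad F(ze_1)\in f_1(u,z)e_1+\R\one,
\]
where $f_i(u,z)=\alpha_i(u,\psi(z))\,\psi(z)z$ and
\[
\alpha_0(u,y)=\frac{(1-u)(1-2u)(1+y)}{1+y+u(1-u)y^2},\qquad
\alpha_1(u,y)=\frac{-u(1-u)(2+y)}{1+y+u(1-u)y^2}.
\]
Therefore $\beta_k'(0)=H(1/k)$, where
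\[
H(u)=\sum_{t\ge0}f_0(u,z_t),\qquad z_0=r,\quad z_{t+1}=f_1(u,z_t).
\]

\emph{Step 3: $H$ is injective on $[0,\frac12]$ when $r$ is small.} Put $\theta=\Lambda r\le\frac1{10}$, so that $|\psi(z)|\le\theta$ for $|z|\le r$. The functions $\alpha_0,\alpha_1$ are smooth on $[0,\frac12]\times[-\frac1{10},\frac1{10}]$. Hence there is an absolute constant $C\ge1$ such that, for $i=0,1$, $u,u'\in[0,\frac12]$ and $|z|,|z'|\le r$,
\begin{equation}\label{f}
|f_i(u,z)|\le C|\psi(z)z|,\qquad
|f_i(u,z)-f_i(u',z')|\le C|\psi(z)z|\,|u-u'|+C\theta|z-z'| .
\end{equation}
Also $\partial_u\alpha_0(u,0)=4u-3\le-1$. Take $r$ so small that $C^2\theta\le\frac1{16}$ and that $\partial_u\alpha_0(u,y)\le-\frac12$ for all $u\in[0,\frac12]$ and $|y|\le\theta$. Then $|z_{t+1}|\le C\theta|z_t|$, so every orbit stays in $[-r,r]$.

Let $u\ne u'$ have orbits $z_t$ and $z_t'$. Put $s_t=|\psi(z_t)z_t|$ and $h_t=|z_t-z_t'|/|u-u'|$. Then $s_0>0$ and $h_0=0$, and (\ref{f}) gives
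\[
s_{t+1}\le C\theta s_t,\qquad h_{t+1}\le Cs_t+C\theta h_t .
\]
Summing yields $\sum_{t\ge1}s_t\le2C\theta s_0$ and $\sum_{t\ge1}h_t\le2Cs_0$. By (\ref{f}) again,
\[
\sum_{t\ge1}|f_0(u,z_t)-f_0(u',z_t')|\le4C^2\theta s_0|u-u'|\le\tfrac14s_0|u-u'| .
\]
The term with $t=0$ satisfies $|f_0(u,r)-f_0(u',r)|\ge\frac12s_0|u-u'|$. Hence $H(u)\ne H(u')$.

\emph{Step 4: conclusion.} For $2\le k<l$, the function $\beta_k(p)-\beta_l(p)$ is holomorphic near $[0,1]$ and has nonzero derivative at $0$. So it has finitely many zeros in $[0,1]$. Choose $p\in(0,1)$ outside the countable union of these zero sets, and translate $\mu_p$ to have mean zero. This proves (a).

For (b), note that $\delta_1<m<\delta_2$. So a law from (a) of small enough amplitude has a translate $\nu$ with mean $m$ and support in $[\delta_1,\delta_2]$. Apply Step 1 with $\mu_0=\mu$ and $\mu_1=\nu$. For $2\le k<l$, the function $\beta_k(p)-\beta_l(p)$ is nonzero at $p=1$, so it again has finitely many zeros in $[0,1]$.
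\end{proof}

\begin{prop}[Distinct speeds for given noise]\label{prop:mu}
Let $\mu$ be a law that is not symmetric, with $A<\epsilon$. There are an integer $q\ge1$ and $\eta_0>0$ such that, with $w_\eta(r)=1-\eta r^{2q}$, the pair $(w_\eta,\mu)$ is admissible for all $\eta\in(0,\eta_0)$, and its speeds $v_2,v_3,\dots$ are pairwise distinct for all but countably many such $\eta$.
\end{prop}

\begin{proof}
Let $m_j=E(\xi-m)^j$. A compactly supported law is determined by its moments, so some $m_j$ with $j$ odd is nonzero. Let $2q+1\ge3$ be the least such $j$. Then
\[
E[(\xi-\xi')^{2q}(\xi-m)]=\sum_{j=0}^{2q}(-1)^j\binom{2q}{j}m_{2q+1-j}\,m_j=m_{2q+1},
\]
because every term with $j\ge1$ contains an odd moment of lower order.

Take $\rho=\epsilon$, and choose $\eta_0$ so small that (\ref{adm}) holds with $\Lambda=2q\eta_0\epsilon^{2q-1}$. For $0<\eta<\eta_0$, the pair $(w_\eta,\mu)$ is then admissible with $\lambda=2q\eta\epsilon^{2q}$, and (\ref{first}) gives
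\begin{equation}\label{eta}
\beta_k(\eta)=-c_km_{2q+1}\eta+O(\eta^2).
\end{equation}

Now let $\eta$ be complex with $|\eta|<\eta_0$. The function $\psi(z)=-\eta z^{2q}$ vanishes at $0$ and is $\Lambda$-Lipschitz on the complex disc $|z|\le\rho$. The proof of Lemma~\ref{lem:contract} uses only these two properties and the triangle inequality, so the lemma holds for $x\in\mathbb C^k$ with $d(x)\le\rho$. For fixed noise values, $B_t$ is therefore holomorphic in $\eta$, is bounded by $\rho$, and satisfies (\ref{B}). Taking expectations and letting $t\to\infty$, we see that $\beta_k(\eta)$ extends holomorphically to the disc $|\eta|<\eta_0$. This disc does not depend on $k$.

The numbers $c_k$ increase strictly for $k\ge2$. So by (\ref{eta}), no difference $\beta_k-\beta_l$ with $2\le k<l$ vanishes identically, and each has at most countably many zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} (ii) and (iii)]
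Let an admissible pair have pairwise distinct speeds $v_2,v_3,\dots$. For $n\le3$, we have $K=1=\kappa(n)$ a.s.\ by (i). For $n\ge4$, take the $\kappa(n)$ sizes $1,3,\dots,\kappa(n)+1$, in which only $2$ is skipped. By (\ref{count}) their sum is at most $n$, and we add the remaining agents to the largest. These sizes have distinct speeds, so they can be ordered to satisfy (\ref{order}). Proposition~\ref{prop:final} (d), and (c) with $g\to\infty$, show that the pair is maximally fragmenting.

Conclusion (ii) now follows from Proposition~\ref{prop:w}, by letting $p\to0$ outside the exceptional set in its part (b). Conclusion (iii) follows from Proposition~\ref{prop:mu}.
\end{proof}

The failure probability in Theorem~\ref{thm} cannot be raised to one. Indeed, Lemma~\ref{lem:steer} with a single block shows that $P\{K=1\}>0$ for every admissible pair and every initial state.

\section{Examples}\label{sec:ex}

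\emph{Linear weights.} Let $\epsilon=1$ and $w(r)=1-\eta r$ with $0<\eta\le1$. Let the noise equal $3\delta/4$ with probability $1/4$ and $-\delta/4$ otherwise, so that $m=0$ and $A=\delta$. Assume $0<\delta\le0.99$ and $\eta\delta\le10^{-3}$. The pair is admissible with $\rho=1.01\delta$ and $\Lambda=\eta$, and $J=-3\eta\delta^2/32$. For $k\ge3$ we have $c_k\ge2/9$, so (\ref{first}) gives
\[
v_k\le-\frac{\eta\delta^2}{48}+7(1.01)^3\eta^2\delta^3\le-\frac{\eta\delta^2}{75}.
\]
Start $n-1\ge3$ agents at $0$ and one agent at $g>1+7\delta$. By (\ref{escape}),
\[
P\{K=1\}\le\exp\big(-\eta(g-1-7\delta)/75\big).
\]
This bound does not deteriorate as $n\to\infty$ or $\delta\to0$. For $\eta=0$, the same noise synchronizes the system a.s.\ \cite{SGCC}.

\emph{Gaussian weights.} Let $w(r)=e^{-r^2}$ on $[0,\epsilon]$. Let the noise have the law of $\delta Y$, where $Y$ is bounded, $EY=0$ and $EY^3\ne0$. For small $\delta$, the pair is admissible with $\rho=2A$ and $\lambda=O(\delta^2)$, and $J=-\delta^3EY^3+O(\delta^5)$. Hence, uniformly in $k$,
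\[
v_k=-\frac{(k-1)(k-2)}{k^2}\,\delta^3EY^3+O(\delta^5).
\]
So for all small $\delta$ and all $n\ge4$, we have $v_{n-1}\ne v_1$. By Proposition~\ref{prop:final} (d), synchronization fails with positive probability from every configuration of isolated agents. The effect therefore needs neither atoms in the noise nor specially chosen weights.

\emph{A bounded interval.} Take any admissible pair with $m=0$, and truncate the states to $[0,1]$ after each step, as in \cite{SCH}. A run of $\lceil2/\delta_2\rceil$ steps in which all noises are at least $\delta_2/2$ occurs a.s., and it brings every agent to $1$. Truncation does not increase diameters, so by Lemma~\ref{lem:contract} the agents form one cluster from then on. Thus all the zero-mean counterexamples above synchronize a.s.\ on a bounded interval.

\section{Conclusions}\label{sec:concl}

We determined how far noise-induced synchronization in full space extends to Lipschitz weights under small i.i.d.\ noise. For four or more agents, it holds for all such noises exactly when the weights are constant near zero. For all other weights, the best guarantee that does not depend on the shape of the noise is that at most $\kappa(n)\sim\sqrt{2n}$ clusters survive. Our results concern admissible pairs and the largest number of clusters that has positive probability. The typical number of final clusters, for instance from equally spaced initial states, and the behavior outside the admissible range remain open.

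\end{document}
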